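\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{myDef}{Definition}
\newtheorem{assum}{Assumption}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\w{\mathbf{w}}
\def\g{\mathbf{g}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bc{\mathbf{c}}
\def\ze{\mathbf{0}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\A{\mathcal{A}}
\def\G{\mathcal{G}}
\def\K{\mathcal{K}}
\def\Sc{\mathcal{S}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\en}{end}
\DeclareMathOperator{\Unif}{Unif}

\title{The Capacity of a Network for Decentralized\\ Nonsmooth Nonconvex Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

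\begin{document}
\maketitle

\begin{abstract}
We study how accurately $n$ nodes can find a Goldstein stationary point of the average of their
Lipschitz objectives. \citet{Wan26} recently reached a $(\delta,\epsilon)$-stationary point in
$\widetilde O(\gamma^{-1/2}\delta^{-1}\epsilon^{-3})$ gossip rounds, where $\gamma$ is the spectral
gap, and asked whether this is nearly optimal. We determine the optimal accuracy in high dimension,
up to absolute constants, on \emph{every} known schedule of communication and computation. The
schedule may be directed, asynchronous, time-varying or disconnected. A backward recursion assigns it
a number, its capacity, and the problem is solvable exactly when the capacity reaches the order
$\delta^{-1}\epsilon^{-3}$. The upper bound uses one travelling token and one stochastic gradient at
a time. The lower bound holds for all randomized algorithms, even with exact gradients, unlimited
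messages and exponentially many queries. On a fixed graph, the optimal number of rounds is
$\delta^{-1}\epsilon^{-3}$ times the squared mean of the square roots of the distances. In
particular, the bound of Wan et al.\ is optimal in the worst case including its logarithm, and no
bound in terms of $\gamma$ can be free of both the dimension and the number of nodes.
\end{abstract}

\section{Introduction}
In decentralized stochastic optimization, $n$ nodes cooperate to solve
\[
\min_{\x\in\R^d} f(\x)=\frac1n\sum_{i=1}^n f_i(\x),
\]
and only node $i$ can query $f_i$. When the $f_i$ are Lipschitz but neither smooth nor convex, the
standard target is a $(\delta,\epsilon)$-Goldstein stationary point \citep{Zhang20}. A single machine
finds one with $O(N)$ stochastic gradients \citep{Cutkosky23}, where
\begin{equation}
N=\frac{\Delta_fL^2}{\delta\epsilon^3},
\label{eq:N}
\end{equation}
$L$ is the scale of the gradients, and $\Delta_f$ bounds the initial gap.

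\citet{Wan26} showed that a network can keep this sample complexity. For constant $L$ and $\Delta_f$,
their algorithm uses $O(\gamma^{-1/2}N\log(nd/(\delta\epsilon)))$ gossip rounds. The logarithm pays
for a consensus error of order $d^{-1/2}$, which makes the local gradients behave as if they were
taken at one point. They left open whether this communication cost is nearly optimal. Their analysis
raises two further questions. Is the price of such accurate agreement unavoidable? And which property
of a given network decides how much optimization it can support?

In this paper, we answer all three questions with one characterization. We describe a network by its
\emph{schedule}, the partial order that records which oracle calls can influence which. We define the
\emph{capacity} of a schedule by a backward recursion. Up to absolute constants, a
$(\delta,\epsilon)$-stationary point can be found in high dimension if and only if the capacity is at
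least $N$. For equal Lipschitz constants, this has the following consequences.
\begin{itemize}
\item On every connected graph, the optimal number of rounds for small $\epsilon$ is
\[
\Theta\bigg(\Big(\frac1{n^2}\sum_{i,j}\sqrt{\dist(i,j)}\Big)^2N\bigg).
\]
The network factor can be polynomially smaller than both the diameter and $\gamma^{-1/2}$. A weighted
version covers directed links and unequal latencies, speeds and Lipschitz constants.
\item On some graphs, $\Omega(\gamma^{-1/2}N\log(nd))$ rounds are necessary. Communication therefore
cannot be made entirely dimension-free on large networks.
\item If the nodes act one at a time in any predetermined order, $\Omega(nN)$ steps are necessary.
Random client sampling needs only $O(N)$.
\end{itemize}

Both halves of the proof rest on the same recursion. For the upper bound, it is a budget for a token
that carries the iterate and samples each node with a probability that decreases with the cost of
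reaching it. For the lower bound, it is a clock that tells each local objective how many hidden
directions it may reveal.

The lower bound is the main difficulty. The usual argument splits a hard function between two distant
groups of nodes. With bounded local Lipschitz constants, these groups must be large, and on an
expander any two large groups are close. That argument also sees only one distance scale. We instead
give each node its own \emph{signed copy} of every hidden direction. The copies are correlated, so
they survive averaging, but the signatures cannot be removed. A query thus shows which node its latest
information came from, and the queried node reveals exactly as much as the travel time from that node
justifies. To implement this discrete rule with Lipschitz functions, we add a small monotone term that
keeps the gradient large wherever the rule is switching.

\section{Related Work}
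We review the closest results, first for one machine and then for networks.

\subsection{Non-distributed Nonsmooth Nonconvex Optimization}
\citet{Zhang20} gave the first finite-time guarantees for Goldstein stationarity.
\citet{Cutkosky23} obtained the optimal stochastic rate through an online-to-nonconvex conversion,
which our algorithm uses. \citet{Kornowski26} proved that $\Omega(N)$ queries are needed even with
exact gradients, for sequential zero-respecting algorithms. Our hard function has the same outer
architecture as his: about $\delta^{-1}\epsilon^{-1}$ blocks of about $\epsilon^{-2}$ directions, a
separable reward, and normalized block weights that certify non-stationarity. His mechanism inside a
block is a shifted median, which limits the progress of each query. Ours is different, because it
must limit the progress of parallel queries at different nodes. To handle arbitrary randomized
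algorithms, we use dead zones and random rotations, as in \citet{Woodworth16} and \citet{Carmon20}.

\subsection{Decentralized Optimization}
Algorithms for decentralized Goldstein stationarity were given by \citet{Lin24}, \citet{Sahinoglu24},
\citet{Chen26} and \citet{Wan26}. The last two use uniform client sampling. All four measure the
network by a spectral gap. Our sampling rule is a form of the classical square-root allocation between
variance and cost, which \citet{Luo22} applied to federated learning. Token algorithms are also
classical; see, e.g., \citet{Johansson09}.

Lower bounds based on two groups of nodes go back to \citet{Arjevani15} and \citet{Scaman18}.
\citet{Yarmoshik26} obtain an additional logarithm for convex problems with nonuniform local
regularity by placing gadgets on the edges of an expander. We use similar graphs in
Corollary~\ref{cor:gap}, but with equally regular local objectives. Our schedules are the oracle
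graphs of \citet{Woodworth18}, with each vertex labelled by a node. Their bounds concern one common
convex objective and depend on the depth and size of the graph. For smooth objectives,
\citet{Tyurin24} study static latencies and computation times. With heterogeneous objectives, their
optimal time involves the largest latency. We know of no previous matching bounds for Goldstein
stationarity on a general schedule.

\section{Preliminaries}
This section fixes the problem, recalls randomized smoothing, and defines schedules.

\subsection{Problem Setup}
We allow each node its own constant $L_i>0$, and write $L=\frac1n\sum_iL_i$ and $\pi_i=L_i/(nL)$.
\begin{assum}
\label{as:f}
Each $f_i$ is $L_i$-Lipschitz, and $f(\ze)-\inf f\le\Delta_f$.
\end{assum}
\begin{assum}
\label{as:oracle}
A query $\x$ at node $i$ returns $\nabla F_i(\x;\xi)$ for a fresh sample $\xi$. For almost every $\x$,
$\E[\nabla F_i(\x;\xi)]=\nabla f_i(\x)$ and $\E\|\nabla F_i(\x;\xi)\|^2\le L_i^2$.
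\end{assum}
\begin{myDef}
Let $\partial f$ be the Clarke subdifferential, let
$\partial_\delta f(\x)=\operatorname{conv}\bigcup_{\|\x'-\x\|\le\delta}\partial f(\x')$, and let
$\|\nabla f(\x)\|_\delta$ be the least norm in $\partial_\delta f(\x)$. The point $\x$ is
$(\delta,\epsilon)$-Goldstein stationary if $\|\nabla f(\x)\|_\delta\le\epsilon$.
\end{myDef}
Throughout, $N$ is given by \eqref{eq:N}, and we assume
\begin{equation}
0<\epsilon\le\min\Big\{\frac L2,\ \frac{\Delta_f}{2\delta},\ \frac{\delta L^2}{\Delta_f}\Big\}.
\label{eq:range}
\end{equation}
Up to constants, this is the range of the single-machine lower bound of \citet{Kornowski26}.

Our lower bound holds for every \emph{local oracle}, that is, one whose answers at $\x$ are the same
for any two functions that agree near $\x$. An example is the oracle returning $f_i(\x)$ and all of
$\partial f_i(\x)$. Another is the exact gradient, which satisfies Assumption~\ref{as:oracle}. We write
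$\Pi_r$ for the projection onto the centered Euclidean ball of radius $r$, and $t_+=\max\{t,0\}$.

\subsection{Randomized Smoothing}
For an $L$-Lipschitz $f$, let $f_r(\x)=\E f(\x+r\bu)$, with $\bu$ uniform on the unit ball
$\mathcal B^d$. Then $f_r$ is continuously differentiable, $\nabla f_r(\x)=\E\nabla f(\x+r\bu)$, and
$\inf f\le f_r\le f+Lr$. We also need the following inclusion.
\begin{lem}[Lemma 4 of \citet{Kornowski24}]
\label{lem:smooth}
For Lipschitz $f$ and $r,s\ge0$, we have $\partial_sf_r(\x)\subseteq\partial_{r+s}f(\x)$.
\end{lem}

\subsection{Schedules}
\begin{myDef}
A schedule $\Sc$ is a finite set of events with a strict partial order $\prec$. Each event $e$ belongs
to a node $\nu(e)\in[n]$, and the events of each node are totally ordered.
\end{myDef}
An event is an opportunity to use the oracle, and $e'\prec e$ means that information from $e'$ can
arrive in time for $e$. Any finite sequence of directed communication graphs, together with the times
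at which each node can compute, defines a schedule.

At event $e$, an \emph{algorithm on $\Sc$} sends a possibly empty batch of points to the oracle of
$\nu(e)$. The batch is any measurable function of a shared random seed and the answers at events
$e'\prec e$. The output is any measurable function of the seed and all answers. Message sizes are
unrestricted, and the algorithm knows $\Sc$. It \emph{makes at most $Q$ queries} if its batches contain
at most $Q$ points in total, whatever the answers are.

We add a root $o$ that precedes all events and makes no queries. For an event or root $e$, let $e[j]$
be the first event of node $j$ with $e\prec e[j]$, if one exists.

\section{Our Capacity Characterization}
We first define the capacity and the algorithm, and then state the matching bounds and their
consequences. Proofs not given here are in the appendix.

\subsection{Detailed Procedure}
Suppose first that visiting node $j$ has a fixed price $p_j$. If we visit it with probability $q_j$ and
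reweight its gradient, the second moment is at most $L^2\sum_j\pi_j^2/q_j$ and the expected price is
$\sum_jq_jp_j$. By Cauchy--Schwarz, the least value of their product is
$L^2(\sum_j\pi_j\sqrt{p_j})^2$. So one gradient of standard quality costs $(\sum_j\pi_j\sqrt{p_j})^2$.

In a general schedule, the price of a move is the number of future gradients that it forfeits. In this
currency one gradient should cost exactly one unit. We also truncate the prices, since nodes of total
weight $\epsilon/L$ can be ignored. This leads to the following definition.
\begin{myDef}
\label{def:cap}
Let $\psi(t)=\min\{\sqrt{t_+},L/\epsilon\}$. Working backwards through $\Sc$, define
\[
V(e)=\min\Big\{v\ge0:\ \sum_{j=1}^n\pi_j\,\psi\big(v-V(e[j])\big)\ge1\Big\},
\]
where $V(e[j])=-\infty$ if $e[j]$ does not exist. The capacity of $\Sc$ is $\capa_\epsilon(\Sc)=V(o)$.
\end{myDef}
For one node, the capacity is the number of events. In general it has the following properties.
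\begin{lem}
\label{lem:V}
For a real function $U$ on $\Sc\cup\{o\}$, let $\Psi_U(e)=\sum_j\pi_j\psi(U(e)-U(e[j]))$, with
$U(e[j])=-\infty$ if $e[j]$ does not exist.
\begin{enumerate}
\item[(i)] $V$ is nonincreasing along $\prec$. Also $\Psi_V(e)\ge1$, with equality if $V(e)>0$.
\item[(ii)] If $U\ge0$ and $\Psi_U\ge1$ everywhere, then $V\le U$.
\item[(iii)] If $\Psi_U(e)<1$ whenever $U(e)>0$, then $V\ge U$.
\end{enumerate}
\end{lem}
Algorithm~\ref{alg} runs the conversion of \citet{Cutkosky23} on a token that moves along a chain of
events. The token holds the only copy of the iterate, so no consensus step is needed.

\begin{algorithm}[t]
\caption{Token Online-to-Nonconvex Conversion}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the values $V$, $K=\lceil3\Delta_f/(\delta\epsilon)\rceil$,
$T=\lceil8L^2/\epsilon^2\rceil$, $D=\delta/(2T)$, $\eta=D/(L\sqrt{2T})$, $r=\delta\epsilon/L$
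\STATE Set $e=o$ and $\x_T^0=\ze$
\FOR{$k=1,\dots,K$}
\STATE Set $\x_0^k=\x_T^{k-1}$ and $\Delta_1^k=\ze$
\FOR{$t=1,\dots,T$}
\STATE If $V(e)=0$, abort and return $\ze$
\STATE Set $p_j=V(e)-V(e[j])$ for all $j$, and $I=\{j:p_j<L^2/\epsilon^2\}$
\STATE Draw $j\in I$ with probability $q_j\propto\pi_j/\sqrt{1+p_j}$, and move the token:
$e\leftarrow e[j]$
\STATE Draw $s\sim\Unif[0,1]$, and set $\w_t^k=\x_{t-1}^k+s\Delta_t^k$ and
$\x_t^k=\x_{t-1}^k+\Delta_t^k$
\STATE Draw $\bu\sim\Unif(\mathcal B^d)$, and set $\g_t^k=\nabla F_j(\w_t^k+r\bu;\xi)/(nq_j)$
\STATE Set $\Delta_{t+1}^k=\Pi_D(\Delta_t^k-\eta\g_t^k)$
\ENDFOR
\ENDFOR
\RETURN $\bar\w^k=\frac1T\sum_t\w_t^k$ for a uniformly random $k\in[K]$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}
Our main result consists of the next two theorems.
\begin{thm}
\label{thm:upper}
Let $\Sc$ be any schedule with $\capa_\epsilon(\Sc)\ge2400N$. Under Assumptions~\ref{as:f} and
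\ref{as:oracle}, in every dimension, Algorithm~\ref{alg} uses at most $30N$ stochastic gradients and
returns a $(\delta,40\epsilon)$-Goldstein stationary point with probability at least $4/5$.
\end{thm}
\begin{thm}
\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $\Sc$ be any schedule with
$\capa_\epsilon(\Sc)\le N/3$, let $Q\ge1$, and let
\[
d\ge Cn^4(L/\epsilon)^{20}\log(nQL/\epsilon).
\]
For every randomized algorithm on $\Sc$ that makes at most $Q$ queries to local oracles, there are
$f_1,\dots,f_n$ on $\R^d$ satisfying Assumption~\ref{as:f} such that, with probability at least $0.99$,
the output is not $(\delta,\epsilon/5000)$-Goldstein stationary.
\end{thm}

\noindent\textbf{Remark.} The capacity is nondecreasing in $\epsilon$, while $N$ is proportional to
$\epsilon^{-3}$. Hence, within the range \eqref{eq:range}, the optimal accuracy on $\Sc$ is a constant
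multiple of the $\epsilon$ at which the two cross. On no schedule can parallel queries, exact gradients
or long messages improve on a single token by more than a constant factor in high dimension.

\medskip
We next evaluate the capacity of static networks. Let $\ell_{ij}\ge0$ be the shortest travel time from
$i$ to $j$. These times satisfy $\ell_{ii}=0$ and the triangle inequality, but need not be symmetric.
Let $h_j>0$ be the time that node $j$ needs for one batch. The static schedule $\Sc_R$ with horizon $R$
has an event $(j,k)$ for each integer $k\ge1$ with $kh_j\le R$, and $(i,k)\prec(j,k')$ if and only if
$kh_i+\ell_{ij}\le(k'-1)h_j$. Define
\[
\rho_{ij}=\ell_{ij}+\ell_{ji}+h_i+h_j,\qquad
\bar\rho=\Big(\sum_{i,j}\pi_i\pi_j\sqrt{\rho_{ij}}\Big)^2,\qquad
\rho_{\max}=\max_{i,j}\rho_{ij}.
\]
\begin{prop}
\label{prop:static}
If $L^2/\epsilon^2\ge15\rho_{\max}/\bar\rho$, then
\[
\frac{R-2\rho_{\max}}{3\bar\rho}\le\capa_\epsilon(\Sc_R)\le\frac{4R+5\rho_{\max}}{\bar\rho}.
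\]
Consequently, Theorem~\ref{thm:upper} applies if $R\ge7300\bar\rho N$, and Theorem~\ref{thm:lower}
applies if $R\le\bar\rho N/24$.
\end{prop}
The optimal time on a static network is therefore $\Theta(\bar\rho N)$. In the corollaries, all $L_i$
are equal. ``Sufficient'' and ``necessary'' refer to the accuracies, probabilities and dimensions of
Theorems~\ref{thm:upper} and \ref{thm:lower}. In one \emph{round}, neighbors exchange arbitrary
messages. Between rounds, nodes may make any number of adaptive queries within the budget $Q$.

\begin{cor}
\label{cor:graph}
Let $\G$ be a connected undirected graph with $n\ge2$, and let
$\rho(\G)=(n^{-2}\sum_{i,j}\sqrt{\dist(i,j)})^2$. If $L^2/\epsilon^2\ge30\diam(\G)/\rho(\G)$, then
$\Theta(\rho(\G)N)$ rounds are necessary and sufficient.
\end{cor}
\begin{proof}
Take $\ell_{ij}=\dist(i,j)$ and $h_j=h\le1$. Since $\rho(\G)\ge1/4$, we have
$2\rho(\G)\le\bar\rho\le18\rho(\G)$. Also $\rho_{\max}\le4\diam(\G)$, so
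Proposition~\ref{prop:static} applies. With $h=1$, the schedule $\Sc_R$ can be executed in $R$ rounds,
which gives sufficiency. Conversely, an $R$-round algorithm with at most $Q$ queries runs on
$\Sc_{2R+1}$ with $h=1/Q$, by alternating unit periods of computation and communication. So it needs
$2R+1>\rho(\G)N/12$. By \eqref{eq:range}, $N\ge2L^2/\epsilon^2$, so $\rho(\G)N\ge60$ and
$R>\rho(\G)N/30$.
\end{proof}

\noindent\textbf{Remark.} A gossip matrix $P$ is symmetric, doubly stochastic, positive semidefinite
and supported on $\G$, and $\gamma=1-\sigma_2(P)$. Attach a path of $k=\lfloor n^{2/3}\rfloor$ nodes to
a clique on the remaining nodes. Then $\rho(\G)=O(1)$, so $O(N)$ rounds suffice for small $\epsilon$.
Yet the diameter is at least $k$, and every $P$ has $\gamma=O(k^{-2})$, as the test vector ``distance to
the clique'' shows. Here relaying a token improves the gossip bound by a factor of $n^{2/3}$. On other
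graphs, that bound cannot be improved at all.

\begin{cor}
\label{cor:gap}
There is an absolute constant $c>0$ such that, for every integer $s\ge1$ and infinitely many $n$, there
is a graph of maximum degree three with a gossip matrix of gap $\gamma=\Theta(s^{-2})$ on which the
following holds. If $L/n\le\epsilon\le cL$ and $d=n^{26}$, every algorithm with at most $2^n$ queries
needs $\Omega(\gamma^{-1/2}N\log(nd))$ rounds.
\end{cor}
\begin{proof}
There are arbitrarily large $3$-regular graphs on $n_0$ vertices with Laplacian gap $\Omega(1)$ and
diameter $O(\log n_0)$ \citep{Hoory06}. Take $n_0\ge s$ and replace each edge by a path of $s$ edges.
Then $n=\Theta(sn_0)$ and $\log n=\Theta(\log n_0)$. A ball of radius $ts$ contains $O(s2^t)$ nodes, so
$\rho(\G)$ and $\diam(\G)$ are both $\Theta(s\log n)$.

Let $P=I-\mathcal L/6$, where $\mathcal L$ is the Laplacian of $\G$. Given $\phi\in\R^n$, subtract a
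constant so that it has mean zero on the original vertices. Expansion and Cauchy--Schwarz along the
paths bound the sum of $\phi_i^2$ over those vertices by $O(s)\phi^\top\mathcal L\phi$. A node $j$ on a
path with endpoint $i$ has $\phi_j^2\le2\phi_i^2+2s\mathcal E$, where $\mathcal E$ is the sum of squared
increments along that path. Summing gives $\|\phi\|^2\le O(s^2)\phi^\top\mathcal L\phi$, so
$\gamma=\Omega(s^{-2})$. A tent function on one path gives $\gamma=O(s^{-2})$. For large $n$, $d=n^{26}$
meets the condition of Theorem~\ref{thm:lower}, and Corollary~\ref{cor:graph} finishes the proof.
\end{proof}

\noindent\textbf{Remark.} For constant $L$ and $\Delta_f$ and $n\ge1/(\delta\epsilon)$,
Corollary~\ref{cor:gap} matches the round count of \citet{Wan26} up to a constant factor. It also
excludes any round bound that depends only on $\gamma,\delta,\epsilon,L$ and $\Delta_f$, for algorithms
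with polynomially many queries.

\medskip
Our last corollary concerns schedules that need not be static.
\begin{cor}
\label{cor:order}
Let $\Sc$ be a chain $e_1\prec\dots\prec e_R$ with any assignment of events to nodes. Then
$\capa_\epsilon(\Sc)\le9R/(4n)$, so $R=\Omega(nN)$ is necessary.
\end{cor}
\begin{proof}
Let $e_0=o$ and $U(e_t)=9(R-t)/(4n)$. The events $e_t[j]$ that exist occupy distinct later positions,
and $L/\epsilon\ge3/2$. Hence $\Psi_U(e_t)\ge\frac1n\sum_{s=1}^n\frac32\sqrt{s/n}\ge1$, and
Lemma~\ref{lem:V}(ii) applies.
\end{proof}

\section{Conclusion and Future Work}
One number determines how well a schedule supports nonsmooth nonconvex optimization in high dimension,
and a single token attains this limit. The characterization gives the optimal round complexity of every
graph and shows that the logarithm in the best gossip bound is necessary. It has two main limitations.
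First, the schedule is known in advance to both the algorithm and the adversary. Random schedules that
are revealed online may behave differently. Second, Theorem~\ref{thm:lower} needs a large polynomial
dimension, which we have not optimized. Finding the right notion of capacity in moderate dimension
remains open.

\appendix
\section{Proof of Lemma~\ref{lem:V}}
The sum in Definition~\ref{def:cap} is continuous and nondecreasing in $v$, and it tends to
$L/\epsilon>1$. So $V(e)$ exists, and $\Psi_V(e)\ge1$ with equality if $V(e)>0$.

The other claims follow by backward induction on $e$. Let $e\prec e'$. If $e'[j]$ exists, then
$e[j]\preceq e'[j]$, so $V(e[j])\ge V(e'[j])$ by induction. The sum defining $V(e)$ is thus pointwise at
most the sum defining $V(e')$, and $V(e)\ge V(e')$. In (ii), the induction hypothesis makes the sum at
$v=U(e)$ at least $\Psi_U(e)\ge1$, so $V(e)\le U(e)$. In (iii), there is nothing to prove if
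$U(e)\le0$. Otherwise the sum at $v=U(e)$ is at most $\Psi_U(e)<1$, so $V(e)>U(e)$. \qed

\section{Proof of Theorem~\ref{thm:upper}}
By \eqref{eq:range}, $K\le3.5\Delta_f/(\delta\epsilon)$ and $T\le8.25L^2/\epsilon^2$, so $KT\le30N$.

Consider a step that starts with $V(e)>0$. Lemma~\ref{lem:V}(i) gives $p_j\ge0$ and
\[
\sum_{j\in I}\pi_j\sqrt{p_j}+\frac L\epsilon\sum_{j\notin I}\pi_j=1.
\]
Hence $\sum_{j\notin I}\pi_j\le\epsilon/L\le1/2$ and $W:=\sum_{j\in I}\pi_j\sqrt{1+p_j}\le2$. The
normalizer $Z=\sum_{j\in I}\pi_j/\sqrt{1+p_j}$ is at most $1$. By Cauchy--Schwarz, $ZW\ge1/4$, so
$Z\ge1/8$. Conditionally on the past and on $\w_t^k$, we obtain
\begin{equation}
\|\E\g_t^k-\nabla f_r(\w_t^k)\|\le L\sum_{j\notin I}\pi_j\le\epsilon,\qquad
\E\|\g_t^k\|^2\le L^2\sum_{j\in I}\frac{\pi_j^2}{q_j}=L^2ZW\le2L^2.
\label{eq:est}
\end{equation}
The expected decrease of $V(e)$ in this step is
$\sum_{j\in I}q_jp_j\le Z^{-1}\sum_{j\in I}\pi_j\sqrt{p_j}\le8$. The expected total decrease is thus at
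most $240N$. An abort requires a total decrease of $\capa_\epsilon(\Sc)\ge2400N$, so it has probability
at most $1/10$.

For the analysis, continue an aborted run with $\g_t^k=\nabla f_r(\w_t^k)$. The bias and moment bounds
in \eqref{eq:est} then hold at every step. Fix an epoch and drop its index. The update of $\Delta_t$
gives, for every $\|\bv\|\le D$,
\[
\langle\g_t,\Delta_t-\bv\rangle\le
\frac{\|\Delta_t-\bv\|^2-\|\Delta_{t+1}-\bv\|^2}{2\eta}+\frac\eta2\|\g_t\|^2.
\]
Summing over $t$, choosing the best $\bv$ and taking expectations yields
$\E\sum_t\langle\g_t,\Delta_t\rangle\le-D\,\E\|\sum_t\g_t\|+DL\sqrt{2T}$. By \eqref{eq:est} and the
orthogonality of martingale differences,
$\E\|\sum_t(\g_t-\nabla f_r(\w_t))\|\le T\epsilon+L\sqrt{2T}$. Since $\w_t$ is uniform on the segment
from $\x_{t-1}$ to $\x_t$,
\begin{align*}
\E[f_r(\x_T)-f_r(\x_0)]&=\E\sum_t\langle\nabla f_r(\w_t),\Delta_t\rangle
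\le\E\sum_t\langle\g_t,\Delta_t\rangle+DT\epsilon\\
&\le-D\,\E\Big\|\sum_t\nabla f_r(\w_t)\Big\|+2DT\epsilon+2DL\sqrt{2T}.
\end{align*}
We sum over the epochs and use $DT=\delta/2$ and
$f_r(\ze)-\inf f_r\le\Delta_f+\delta\epsilon\le\frac32\Delta_f$. This gives
\[
\frac1K\sum_k\E\Big\|\frac1T\sum_t\nabla f_r(\w_t^k)\Big\|
\le\frac{3\Delta_f}{\delta K}+2\epsilon+2L\sqrt{2/T}\le4\epsilon.
\]
Every $\w_t^k$ lies within $\delta/2$ of $\bar\w^k$, and $r\le\delta/2$. By Lemma~\ref{lem:smooth}, the
average inside the norm belongs to $\partial_\delta f(\bar\w^k)$. By Markov's inequality, the output of
the continued run is $(\delta,40\epsilon)$-stationary with probability at least $9/10$. Subtracting the
probability of an abort completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
In this appendix and the next three, we use the parameters
\begin{gather*}
m=\lceil4L^2/\epsilon^2\rceil,\qquad M=11m,\qquad K=\lfloor\Delta_f/(\delta\epsilon)\rfloor,\\
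\lambda=\frac6{\sqrt m},\qquad\theta=\frac1{100M^2},\qquad\tau=\frac\theta{400nM^{3/2}},\qquad
\beta=\frac1{10\sqrt M},\qquad B=100M^{3/2}.
\end{gather*}
By \eqref{eq:range}, we have $m\ge16$, $2\le K\le m/4$ and $\sqrt M\le7L/\epsilon$. Also
$M\theta<\lambda$ and $\lambda+\tau\le2$.

\paragraph{The clock.}
Let $\sigma(e)=\lfloor4(V(o)-V(e))\rfloor$, and let $\sigma(e[j])=\infty$ if $e[j]$ does not exist. The
clock $\sigma$ is nonnegative and nondecreasing along $\prec$. Since
$\Delta_f/(\delta\epsilon)<K+1\le3(K-1)$, every event satisfies
\begin{equation}
\sigma(e)\le4N/3<(K-1)m.
\label{eq:end}
\end{equation}
For an integer $t\ge0$ and nodes $i,j$, let $\Lambda_{ij}(t)=\sigma(e[j])$, where $e$ is the first event
of node $i$ with $\sigma(e)\ge t$. If there is no such $e$, let $\Lambda_{ij}(t)=\infty$. Then
$\Lambda_{ij}(t)\ge t$. Because the events of each node are totally ordered,
\begin{equation}
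e'\prec e,\quad\nu(e')=i,\quad\nu(e)=j,\quad\sigma(e')\ge t
\quad\Longrightarrow\quad\sigma(e)\ge\Lambda_{ij}(t).
\label{eq:causal}
\end{equation}
Rounding changes a difference of clock values by less than one, so
$2\psi(V(e)-V(e[j]))\le1+\sqrt{\min\{m,\sigma(e[j])-\sigma(e)\}}$. Together with $\Psi_V(e)\ge1$, this
gives
\begin{equation}
\sum_j\pi_j\sqrt{\min\{m,\Lambda_{ij}(t)-t\}}\ge1\qquad\text{for all }i,t.
\label{eq:mass}
\end{equation}
We use no other facts about the clock.

\paragraph{The hard function.}
A \emph{cell} is a pair $a=(k,s)$ with $k\in[K]$ and $s\in\{0,\dots,M-1\}$. Its release time is
$t_a=(k-1)m+s$. Let $\A$ be the set of cells, and let the \emph{block} $\A_k$ consist of those with
first coordinate $k$. For $\y\in\R^{\A\times[n]}$, put $r_a=\max_i|y_{a,i}|$ and
$\|\y\|_*=(\sum_ar_a^2)^{1/2}$. Write $[t]_p^q$ for $t$ clipped to $[p,q]$. We start from the quantities
\begin{equation}
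z_a^\pm=\Big[\max_i(\pm y_{a,i})-\tau\Big]_0^\lambda,\qquad
\chi_{a,i}=\Big[\frac{2n|y_{a,i}|-(2n-1)r_a-\tau}\theta\Big]_0^1,\qquad
\tilde y_{a,i}=[y_{a,i}]_{-\tau}^\tau.
\label{eq:prim}
\end{equation}
The value $\chi_{a,i}$ detects the signature of node $i$ on cell $a$. With $z_a=\max\{z_a^+,z_a^-\}$,
\begin{equation}
\max_i\chi_{a,i}=\min\{1,z_a/\theta\}.
\label{eq:chi}
\end{equation}
The function has four ingredients.
\begin{enumerate}
\item \emph{Reward.} Let $H=\frac1m\sum_a(z_a^+-z_a^-)$.
\item \emph{Block weights.} Let $\alpha_0=2$, and for $k\in[K]$ let
\[
\alpha_k=\Big(\frac1m\sum_{a\in\A_k}\frac{z_a^2}{\lambda^2}\Big)^{1/2},\qquad
b_k=\big[\min\{\alpha_{k-1}-1,\,3-\alpha_k\}\big]_0^1,\qquad\omega=\Pi_1(b)\in\R^K.
\]
\item \emph{Switching term.} With the maximum over the empty set equal to zero, let
\[
J_k^\pm=\min_{I\subseteq\A_k}\Big\{\theta|I|+\max_{a\in\A_k\setminus I}z_a^\pm\Big\}.
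\]
\item \emph{Release term of node $j$.} For $a=(k,0)$, let $g_{a,j}=1$. For the other $a\in\A_k$, let
\[
g_{a,j}=\max\{\chi_{a',i}:\ a'\in\A_k,\ i\in[n],\ \Lambda_{ij}(t_{a'})\ge t_a\}.
\]
Put $c_{a,j}=\min\{g_{a,j},1-\max_i\chi_{a,i}\}$ and $\bc_{k,j}=(c_{a,j})_{a\in\A_k}$, and let
$S_{k,j}=\langle\Pi_1(\bc_{k,j}),(\tilde y_{a,j})_{a\in\A_k}\rangle$.
\end{enumerate}
We combine them as
\[
G_j(\y)=H+\sum_{k=1}^K\omega_k\,(J_k^+-J_k^-+S_{k,j}).
\]
All these maps are Lipschitz and have one-sided directional derivatives, so the chain rule applies. We
write $G_j'(\y;\dot\y)$ for the derivative in direction $\dot\y$. The \emph{frozen derivative} is the one
obtained by treating $\omega$ and all $\bc_{k,j}$ as constants.
\begin{lem}
\label{lem:reg}
With respect to $\|\cdot\|_*$, the map $\omega$ is $\frac14$-Lipschitz and $G_j$ is $8$-Lipschitz. The
derivative $G_j'(\y;\dot\y)$ is within $\|\dot\y\|_*/(50\sqrt M)$ of the frozen derivative. Moreover,
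$G_j(\ze)=0$, $|G_j|\le34K\epsilon/L$ and $|G_j'(\y;\y)|\le2M$.
\end{lem}

Draw a uniformly random orthonormal family $\{\w_a\}\cup\{\w_{a,i}\}$ in $\R^d$, indexed by $a\in\A$ and
$i\in[n]$. The copy of $\w_a$ signed by node $i$ is
\[
\bv_{a,i}=(\w_a+\w_{a,i})/\sqrt2.
\]
These are unit vectors. Two copies for the same cell have inner product $1/2$, and copies for different
cells are orthogonal. Let $Y(\x)=(\langle\bv_{a,i},\x\rangle)_{a,i}$. Bessel's inequality, applied to one
maximizing copy per cell, gives $\|Y(\x)\|_*\le\|\x\|$. Define
\[
\Gamma_j(\x)=-G_j(Y(\Pi_{2B}\x))+\beta\|\x\|,\qquad f_j(\x)=\frac{L_j\delta}{34}\,\Gamma_j(\x/\delta).
\]
By Lemma~\ref{lem:reg}, $f_j$ is $L_j$-Lipschitz and $f(\ze)-\inf f\le K\delta\epsilon\le\Delta_f$. So
Assumption~\ref{as:f} holds. The next lemma shows that stationarity requires reaching the last block.
\begin{lem}
\label{lem:grad}
If $\|\x\|>B$, or if $z_a(Y(\x))=0$ for all $a\in\A_K$, then
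$\|\nabla f(\delta\x)\|_\delta>\epsilon/5000$.
\end{lem}

\paragraph{What an event can know.}
Define the deterministic sets
\begin{align*}
\K^-(e)&=\{(a,i):\ \text{some }e'\prec e\text{ has }\nu(e')=i\text{ and }\sigma(e')\ge t_a\},\\
\K(e)&=\K^-(e)\cup\{(a,\nu(e)):\ t_a\le\sigma(e)\}.
\end{align*}
If $e'\prec e$, then $\K(e')\subseteq\K^-(e)$. Let $Y^e$ and $f_j^e$ be defined like $Y$ and $f_j$, with
$\bv_{a,i}$ replaced by $\ze$ for all $(a,i)\notin\K(e)$. For $\K\subseteq\A\times[n]$, let $P_\K$ be
the orthogonal projection onto the span of the copies indexed by $\K$. Call $\x$ \emph{$\K$-typical} if
\[
|\langle\bv_{a,i},\x-P_\K\x\rangle|<\tau/n\qquad\text{for all }(a,i).
\]
\begin{lem}
\label{lem:local}
Let $\x$ be $\K$-typical. Then $\chi_{a,i}(Y(\x))>0$ implies $(a,i)\in\K$. If moreover $\K=\K^-(e)$ and
$j=\nu(e)$, then $G_j(Y(\x))=G_j(Y^e(\x))$.
\end{lem}

\paragraph{Completing the proof.}
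Fix the seed of the algorithm. Consider a surrogate run in which the queries at each event $e$ are
answered from $f_{\nu(e)}^e$. By induction along $\prec$, the batch at $e$ is a function of the copies
indexed by $\K^-(e)$, and its answers are functions of those indexed by $\K(e)$. The output is a
function of the copies indexed by $\K^*=\bigcup_e\K(e)$.

Let $\K$ be one of the sets $\K^-(e)$ or $\K^*$, and condition on the copies it indexes. Let $\x$ be a
corresponding query or the output, and let $\bar\x=\Pi_{2B}(\x/\delta)$. The conditional law of the
other copies is invariant under orthogonal maps that fix the range of $P_\K$ pointwise. So each
$\bv_{a,i}-P_\K\bv_{a,i}$ has norm at most one and is rotationally invariant in a subspace of dimension
at least $d-KMn\ge d/2$. A coordinate of a uniform unit vector in $\R^{d'}$ has absolute value at least
$t$ with probability at most $2e^{-d't^2/2}$. Therefore $\bar\x$ fails to be $\K$-typical with
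conditional probability at most
\[
2KMn\exp\Big(-\frac d4\Big(\frac\tau{2nB}\Big)^2\Big),\qquad\text{where }\
\frac{2nB}\tau=8\cdot10^6\,n^2M^5.
\]
The size of each batch is fixed by the conditioning, and the sizes sum to at most $Q$. So the expected
number of failures is at most $Q+1$ times this bound. For large $C$, this is at most $0.01$.

Suppose that there is no failure. Typicality is an open condition, so Lemma~\ref{lem:local} shows that
$f_{\nu(e)}$ and $f_{\nu(e)}^e$ agree near every surrogate query at $e$. Since the oracles are local,
induction along $\prec$ shows that the true run equals the surrogate run. Let $\hat\x$ be its output. By
\eqref{eq:end}, $\K^*$ contains no pair $(a,i)$ with $a\in\A_K$. If $\|\hat\x/\delta\|\le B$, then
Lemma~\ref{lem:local} and \eqref{eq:chi} give $z_a(Y(\hat\x/\delta))=0$ for all $a\in\A_K$. Thus
Lemma~\ref{lem:grad} applies to $\hat\x/\delta$ whatever its norm, and
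$\|\nabla f(\hat\x)\|_\delta>\epsilon/5000$.

This has probability at least $0.99$ for each seed. By Fubini's theorem, some fixed orthonormal family
gives the same probability over the seed. \qed

\section{Proof of Lemma~\ref{lem:reg}}
Let $E_k=J_k^+-J_k^-+S_{k,j}$. Taking $I=\A_k$ shows that $0\le J_k^\pm\le M\theta$. Also
$|S_{k,j}|\le\sqrt M\tau$. Hence
\begin{equation}
|E_k|\le2M\theta=\frac1{50M}.
\label{eq:E}
\end{equation}
Since $|H|\le KM\lambda/m=66K/\sqrt m$, we get $|G_j|\le67K/\sqrt m\le34K\epsilon/L$. All quantities in
\eqref{eq:prim} vanish at $\ze$, so $G_j(\ze)=0$.

We have $\alpha_k=\frac16\|(z_a)_{a\in\A_k}\|$, so the vector $\alpha$ is $\frac16$-Lipschitz. Each
$\alpha_k$ enters at most two entries of $b$, so $b$ and $\omega$ are Lipschitz with constant
$\sqrt2/6\le\frac14$. Dots will denote directional derivatives. By \eqref{eq:E},
\[
\Big|\sum_k\dot\omega_kE_k\Big|\le\frac{\sqrt K}{200M}\|\dot\y\|_*\le\frac{\|\dot\y\|_*}{200\sqrt M}.
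\]
Let $\dot\y_k$ be the part of $\dot\y$ in block $k$. For $a\in\A_k$, both $|\dot\chi_{a,i}|$ and
$|\dot c_{a,j}|$ are at most $(4n/\theta)\|\dot\y_k\|_*$. The variation of the vectors $\bc_{k,j}$
therefore contributes at most
\[
\sum_k\omega_k\cdot\frac{4n\sqrt M}\theta\|\dot\y_k\|_*\cdot\sqrt M\tau
\le\frac{4nM\tau}\theta\|\dot\y\|_*=\frac{\|\dot\y\|_*}{100\sqrt M}.
\]
These two bounds prove the claim about the frozen derivative. The frozen derivative itself has absolute
value at most
\[
\frac{2\sqrt{KM}}m\|\dot\y\|_*+3\sum_k\omega_k\|\dot\y_k\|_*\le(\sqrt{11}+3)\|\dot\y\|_*,
\]
so $G_j$ is $8$-Lipschitz.

Finally, let $\dot\y=\y$. Each quantity in \eqref{eq:prim} is obtained from a positively homogeneous
function by a shift and a clip. Hence $|\dot z_a^\pm|\le\lambda+\tau\le2$,
$|\dot\chi_{a,i}|\le1+\tau/\theta\le2$, and the derivative of $\tilde y_{a,i}$ is at most $\tau$ in
absolute value. It follows that $|\dot H|\le4KM/m\le M$, $|\dot E_k|\le4+3M\tau\le5$ and
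$\|\dot\omega\|\le\sqrt{KM}/3$. With \eqref{eq:E}, we obtain
$|G_j'(\y;\y)|\le M+5\sqrt K+\sqrt K\le2M$. \qed

\section{Proof of Lemma~\ref{lem:grad}}
Let $\Gamma=\sum_j\pi_j\Gamma_j$, so that $f(\delta\x)=(L\delta/34)\Gamma(\x)$. We will find a unit
vector whose inner product with $\nabla\Gamma(\x')$ is at least $\beta/2$ for almost every $\x'$ with
$\|\x'-\x\|<2$. The Clarke subdifferential is the convex hull of limits of gradients taken outside any
given null set \citep[Theorem~2.5.1]{Clarke90}. So the same inequality holds for all elements of
$\partial_1\Gamma(\x)$, and
\[
\|\nabla f(\delta\x)\|_\delta\ge\frac{L\beta}{68}=\frac L{680\sqrt M}>\frac\epsilon{5000}.
\]

\paragraph{Far points.}
Suppose that $\|\x\|>B$, and write $\Gamma=-\Phi+\beta\|\cdot\|$. The function $\Phi$ is $8$-Lipschitz,
and it is constant along rays outside the ball of radius $2B$. With Lemma~\ref{lem:reg}, this gives
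$|\langle\nabla\Phi(\x'),\x'\rangle|\le2M$ almost everywhere. Since $\beta B/2=5M$,
\[
\langle\nabla\Gamma(\x'),\x\rangle\ge-2M-16+\beta(\|\x\|-4)\ge\beta\|\x\|/2.
\]
The unit vector $\x/\|\x\|$ therefore works.

\paragraph{Near points.}
Suppose that $\|\x\|\le B$ and $\alpha_K(Y(\x))=0$. The projection $\Pi_{2B}$ is the identity near every
$\x'$ under consideration. Let $u=\omega(Y(\x))$. At $Y(\x)$, the least $k\ge1$ with $\alpha_k\le2$ has
$b_k=1$, so $\|u\|=1$. Define
\[
\bu=\sqrt2\sum_ku_k\sum_{a\in\A_k}\w_a,\qquad\dot\y=Y(\bu).
\]
Then $\|\bu\|=\sqrt{2M}$, $\|\dot\y\|_*=\sqrt M$, and $\dot y_{a,i}=u_k\ge0$ for $a\in\A_k$.

From now on, all quantities other than $u$ are evaluated at $\y=Y(\x')$. Discarding a null set of $\x'$,
we may assume that no $|y_{a,i}|$ equals $\tau$ or $\tau+\lambda$. For $a\in\A_k$, the derivative of
$z_a^\pm$ is then $\pm u_k$ if $0<z_a^\pm<\lambda$, and zero otherwise. The derivative of
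$\tilde y_{a,i}$ is $u_k$ if $|y_{a,i}|<\tau$, and zero otherwise. Thus each summand of $H$, and each of
$J_k^+$, $-J_k^-$ and $S_{k,j}$, makes a nonnegative contribution to the frozen derivative.

We claim that block $k$ contributes at least $u_k\omega_k$ to the frozen derivative of
$\sum_j\pi_jG_j$. We may assume that $\omega_k>0$. Then $\alpha_k<3$, so fewer than $9m$ cells of the
block have $z_a=\lambda$. There are three cases.

\emph{Case 1: some cell of the block has $0<z_a<\theta$.} Choose the sign for which $z_a^\pm=z_a$, and
let $I$ be any minimizer in $J_k^\pm$. The maximum of $z^\pm$ outside $I$ is positive. Otherwise $a\in I$,
and removing $a$ from $I$ would change the value by $z_a-\theta<0$. This maximum is also at most
$M\theta<\lambda$, so its derivative is $\pm u_k$. As this holds for every minimizer,
$\dot J_k^\pm=\pm u_k$, and the claim follows.

\emph{Case 2: at least $m$ cells of the block have $0<z_a<\lambda$.} Each contributes at least $u_k/m$
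through $H$. The claim follows from $\omega_k\le1$.

\emph{Case 3: neither of the above holds.} Call a cell \emph{blank} if $z_a=0$. The block has more than
$M-9m-m=m$ blank cells. Every other cell has $z_a\ge\theta$, so $c_{a,j}=0$ by \eqref{eq:chi}. A blank
cell has $c_{a,j}=g_{a,j}$ and $|y_{a,j}|<\tau$. Let $n_j$ be the number of blank cells of the block with
$g_{a,j}=1$. Since $\sum_ac_{a,j}\ge\|\bc_{k,j}\|^2\ge n_j$, the frozen derivative of $S_{k,j}$ is
\[
u_k\frac{\sum_{a\in\A_k}c_{a,j}}{\max\{1,\|\bc_{k,j}\|\}}\ge u_k\sqrt{n_j}.
\]
It remains to show that $\sum_j\pi_j\sqrt{n_j}\ge1$. If all cells are blank, the cell $(k,0)$ gives
$n_j\ge1$ for every $j$. Otherwise, let $a'$ be the last cell of the block that is not blank, and choose
$i$ with $\chi_{a',i}=1$. Every blank cell with $t_a\le\Lambda_{ij}(t_{a'})$ is counted in $n_j$. These
cells include either the $\Lambda_{ij}(t_{a'})-t_{a'}$ cells following $a'$, or all blank cells of the
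block. Hence $n_j\ge\min\{m,\Lambda_{ij}(t_{a'})-t_{a'}\}$, and \eqref{eq:mass} proves the claim.

By Lemma~\ref{lem:reg}, $\|\omega-u\|\le1/2$, so $\sum_ku_k\omega_k\ge1/2$. The true derivative differs
from the frozen one by at most $1/50$. Therefore, for almost every $\x'$,
\[
\langle\nabla\Gamma(\x'),-\bu\rangle\ge\frac12-\frac1{50}-\beta\sqrt{2M}\ge\frac13.
\]
Since $1/(3\sqrt{2M})\ge\beta/2$, the unit vector $-\bu/\|\bu\|$ works. \qed

\section{Proof of Lemma~\ref{lem:local}}
Let $\y=Y(\x)$. Fix a cell $a$, and let $I=\{l:(a,l)\in\K\}$. For $i\notin I$, we have
\[
P_\K\bv_{a,i}=\frac1{|I|+1}\sum_{l\in I}\bv_{a,l}.
\]
Indeed, the right side has inner product $1/2$ with each $\bv_{a,l}$, $l\in I$, and is orthogonal to the
copies for other cells. Let $\mu^\pm=\max(\{0\}\cup\{\pm y_{a,l}:l\in I\})$ and
$\mu=\max\{\mu^+,\mu^-\}$. For $i\notin I$ we have $|I|\le n-1$, so typicality gives
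\begin{equation}
\pm y_{a,i}\le\Big(1-\frac1n\Big)\mu^\pm+\frac\tau n\le\max\{\mu^\pm,\tau\}.
\label{eq:sig}
\end{equation}
It follows that $z_a^\pm=[\mu^\pm-\tau]_0^\lambda$. If $\mu\le\tau$, then $r_a\le\tau$ and all
$\chi_{a,i}$ vanish. If $\mu>\tau$, then $r_a=\mu$, and for $i\notin I$,
\[
2n|y_{a,i}|-(2n-1)r_a-\tau\le\tau-\mu<0.
\]
In both cases $\chi_{a,i}=0$ for $i\notin I$, which is the first claim.

Inequality \eqref{eq:sig} remains true if any entries of $\y$ outside $\K$ are replaced by zero. By the
formulas just derived, such a replacement changes none of the $z_a^\pm$ or $\chi_{a,i}$. So it also
preserves $H$, $\omega$, $J_k^\pm$ and $\bc_{k,j}$.

Now let $\K=\K^-(e)$ and $j=\nu(e)$. The only other inputs to $G_j$ are the $\tilde y_{a,j}$ with
$a\in\A_k$, $\omega_k>0$ and $c_{a,j}>0$. It suffices to show that $t_a\le\sigma(e)$ for such cells,
because then $(a,j)\in\K(e)$ and the entry $y_{a,j}$ is retained in $Y^e(\x)$.

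If $a\ne(k,0)$, then $g_{a,j}>0$ provides a pair $(a',i)$ with $\chi_{a',i}>0$ and
$\Lambda_{ij}(t_{a'})\ge t_a$. By the first claim, $(a',i)\in\K^-(e)$. So \eqref{eq:causal} gives
$\sigma(e)\ge\Lambda_{ij}(t_{a'})\ge t_a$.

If $a=(1,0)$, then $t_a=0\le\sigma(e)$. If $a=(k,0)$ with $k\ge2$, then $\omega_k>0$ implies
$\alpha_{k-1}>1$. So more than $m$ cells of $\A_{k-1}$ have a positive $z$-value, and one of them is
$a'=(k-1,s)$ with $s\ge m$. By \eqref{eq:chi} and the first claim, $(a',i)\in\K^-(e)$ for some $i$. Hence
$\sigma(e)\ge t_{a'}\ge(k-1)m=t_a$. \qed

\section{Proof of Proposition~\ref{prop:static}}
For $e=(i,k)$, let $\en(e)=kh_i$. The first slot of node $j$ that can use information from $e$ ends
between $\en(e)+\ell_{ij}+h_j$ and $\en(e)+\ell_{ij}+2h_j$.

\paragraph{Lower bound on the capacity.}
By averaging, some node $c$ satisfies $\sum_j\pi_j\sqrt{\rho_{cj}}\le\sqrt{\bar\rho}$. Regard the root as
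located at $c$, with $\en(o)=0$. For $e$ located at node $i$, let
\[
U(e)=\frac{R-2\rho_{\max}-\en(e)-\ell_{ic}}{3\bar\rho}.
\]
If $U(e)>0$, then every $e[j]$ exists and ends by $\en(e)+\ell_{ic}+\ell_{cj}+2h_j\le R$. Hence
\[
U(e)-U(e[j])\le\frac{\ell_{cj}+2h_j+\ell_{jc}}{3\bar\rho}\le\frac{2\rho_{cj}}{3\bar\rho},
\]
and $\Psi_U(e)\le\sqrt{2/3}<1$. Lemma~\ref{lem:V}(iii) gives $\capa_\epsilon(\Sc_R)\ge U(o)$.

\paragraph{Upper bound on the capacity.}
Let $a_{ij}=\ell_{ij}+h_j$, so that $a_{ij}+a_{ji}=\rho_{ij}$. We first find offsets
$\phi\in[0,\rho_{\max}]^n$ such that
\begin{equation}
\sum_j\pi_j\sqrt{(a_{ij}+\phi_j-\phi_i)_+}\ge\frac{\sqrt{\bar\rho}}2\qquad\text{for all }i.
\label{eq:offset}
\end{equation}
For $\phi\in\R^n$, let $\mathcal T_i(\phi)$ be the unique real $t$ with
$\sum_j\pi_j\sqrt{(a_{ij}+\phi_j-t)_+}=\sqrt{\bar\rho}/2$. This solution is $1$-Lipschitz in the maximum
norm of $(a_{ij}+\phi_j)_j$. So $\mathcal T$ is continuous, and its coordinates differ from one another
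by at most $\rho_{\max}$. The map $\phi\mapsto\mathcal T(\phi)-\min_i\mathcal T_i(\phi)\mathbf 1$ thus
sends $[0,\rho_{\max}]^n$ to itself. Brouwer's theorem gives $\phi$ in this cube and a real $s$ with
\[
\sum_j\pi_j\sqrt{(a_{ij}+\phi_j-\phi_i-s)_+}=\frac{\sqrt{\bar\rho}}2\qquad\text{for all }i.
\]
Average these equations with weights $\pi_i$, pair the terms $(i,j)$ and $(j,i)$, and use
$\sqrt{p_+}+\sqrt{q_+}\ge\sqrt{(p+q)_+}$. This gives
$\sqrt{\bar\rho}\ge\sum_{i,j}\pi_i\pi_j\sqrt{(\rho_{ij}-2s)_+}$, which forces $s\ge0$. So
\eqref{eq:offset} holds.

Now define
\[
U(e)=\frac{4(R+\rho_{\max}-\en(e)-\phi_{\nu(e)})}{\bar\rho}\ge0,\qquad
U(o)=1+\frac{4(R+\rho_{\max})}{\bar\rho}.
\]
For an event $e$ of node $i$, we have $U(e)-U(e[j])\ge4(a_{ij}+\phi_j-\phi_i)/\bar\rho$. The right side
is at most $8\rho_{\max}/\bar\rho\le L^2/\epsilon^2$, so $\psi$ does not truncate it. Then
\eqref{eq:offset} gives $\Psi_U(e)\ge1$. At the root, all differences are at least one, so
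$\Psi_U(o)\ge1$. Lemma~\ref{lem:V}(ii) and $\bar\rho\le\rho_{\max}$ give
$\capa_\epsilon(\Sc_R)\le(4R+5\rho_{\max})/\bar\rho$.

The last sentence of the proposition follows from these two bounds and
$N\ge2L^2/\epsilon^2\ge30\rho_{\max}/\bar\rho$. \qed

\end{document}
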